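# On the rate and the cost of a projected inexact Gauss-Newton method for least-squares problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a constant forcing term $\eta\in(0,1)$ achieves when the Gauss-Newton step is computed by the unpreconditioned Conjugate Gradient (CG) method and then projected onto a box. We work in exact arithmetic, near a zero-residual solution where the Jacobian has full column rank and condition number at most $\kappa$, with $\kappa\ge 8$. At an interior solution the linear rate is at most $\eta$. We prove that, with boundary solutions allowed and $\eta\ge\kappa^{-2}$, the worst-case rate is
$$1-\big(1+O(\kappa^{-1})\big)\frac{1+\eta^2\kappa^2}{1+\eta^2\kappa^4}.$$
For every $\eta$, the worst-case number of CG steps per digit of accuracy has exact order
$$\min\{\kappa^2,\ \kappa\tau\sqrt{1+\ln\tau}\},\qquad \tau=\max\{1,\eta\kappa^2\}.$$
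The lower bounds come from linear problems with one active bound, and they also hold for Porcelli's trust-region method. A one-line change of the stopping test restores the rate $\eta$ and, for $\eta\le1/2$, the cost $O(\kappa)$.

**Keywords:** bound-constrained least-squares, inexact Gauss-Newton methods, forcing terms, conjugate gradients, worst-case analysis.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\Omega}\ \theta(x)=\tfrac12\|\Theta(x)\|^2,\qquad \Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{BCLS}$$
where $\Theta:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$, and the bounds may be infinite.

There is a simple way to generate feasible iterates without factorizing $J$. One applies CG to the Gauss-Newton equations, stops when their residual has been reduced by a forcing term $\eta_k$, and projects the new point onto $\Omega$. This is the basic step of the trust-region method `ITREBO` of Porcelli [12]. Related inexact Newton methods for constrained systems are studied in [2, 7], and CG restarted from projected points is used for ill-posed problems in [4].

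Without bounds the role of $\eta_k$ is well understood. Dembo, Eisenstat and Steihaug [5] proved that any constant $\eta<1$ gives local convergence with rate $\eta$, whatever the conditioning. Their argument uses a norm weighted by the Jacobian, and in that norm the projection may be expansive. The analyses of the projected step known to us therefore use the Euclidean norm and pay a condition number for it. Gonçalves and Oliveira [7], following Morini [11], require the product of $\eta$ and the condition number of the linear system to be below one. For the normal equations this reads $\eta\kappa^2<1$, where $\kappa$ is the condition number of $J$. Likewise, [12, Lemma 3.7] gives a contraction factor of order $\eta\kappa^2$, and the rate theorems of [12] assume $\eta_k\to0$.

The conflict between the two metrics is classical [3]. Methods such as [9, 14] avoid it by changing the projection or by restricting the Newton step to the free variables. These works do not say what the plain projected CG step does for $\kappa^{-2}<\eta<1$, although this range contains the usual values of $\eta$ as soon as $\kappa$ is moderately large.

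We determine both the rate and the cost of this step, near a zero-residual solution with a Jacobian of full column rank. For $\kappa\ge8$ the results are as follows.

* **Rate.** For $\eta\ge\kappa^{-2}$ the worst-case rate differs from one by $(1+\eta^2\kappa^2)/(1+\eta^2\kappa^4)$, up to a factor $1+O(1/\kappa)$ (Theorem 3.1). For example, let $\kappa=100$ and $\eta=10^{-3}$. Without bounds each iteration asymptotically gains at least three digits. With one active bound, each digit can take about 230 iterations, and for $\eta=0.1$ about 23,000.
* **Cost.** The worst-case number of CG steps per digit has order $\min\{\kappa^2,\kappa\tau\sqrt{1+\ln\tau}\}$, where $\tau=\max\{1,\eta\kappa^2\}$ (Theorem 3.2). The usual cost $O(\kappa)$ of CG thus survives the projection if and only if $\eta=O(\kappa^{-2})$. From $\eta\approx1/(\kappa\sqrt{\ln\kappa})$ upwards, the cost has the order $\kappa^2$ of the projected gradient method.
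* **Choice of the forcing terms.** The second rule of Eisenstat and Walker [6] can lose its superlinear convergence on a linear problem in three variables (Corollary 3.1). A stopping test that remembers the previous tolerance recovers the unconstrained bounds without knowledge of $\kappa$ (Theorem 3.3).

As in [5], the upper bounds of Theorems 3.1 and 3.2 refer to the local iteration, without globalization. The lower bounds hold both for that iteration and for the complete `ITREBO` method. The arithmetic is exact, CG is not preconditioned, and the worst case is taken over all dimensions.

In what follows $\|\cdot\|$ is the 2-norm, $J^+$ is the pseudoinverse of $J$, $\operatorname{cond}(J)=\|J\|\|J^+\|$, and $P_\Omega$ is the Euclidean projection onto $\Omega$. We write $\Theta_k$, $J_k$, $\theta_k$, $\nabla\theta_k$ for values at $x_k$, and $\chi_i$ for the $i$th coordinate vector.

## 2 Description of the method

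Let $m_k(p)=\frac12\|\Theta_k+J_kp\|^2$. We call the local iteration `PIGN`, for Projected Inexact Gauss-Newton.

> **Algorithm 2.1:** `PIGN`, $k$th iteration
>
> Input: $x_k\in\Omega$ and $\eta_k\in[0,1)$.
>
> 1. Apply CG to $J_k^TJ_kp=-J_k^T\Theta_k$, starting from $p=0$. Let $p_k^I$ be the first iterate such that
> $$\|\nabla m_k(p_k^I)\|\le\eta_k\|\nabla m_k(0)\|,\tag{1}$$
> and let $j_k$ be the number of CG steps performed.
> 2. Set $x_{k+1}=P_\Omega(x_k+p_k^I)$.

At a point where $\nabla\theta_k\neq0$ we have $1\le j_k\le n$.

The method `ITREBO` [12, Algorithms 2.1 and 2.2] adds safeguards to this iteration. Each of its iterations starts with a radius $\Delta_k\ge\Delta_{min}>0$, and CG is also stopped if it leaves the ball $\|p\|\le\Delta_k$. The CG iterates increase in norm [13] and end at $-J_k^+\Theta_k$, so the radius plays no role when $\|J_k^+\Theta_k\|<\Delta_{min}$. In that case the step $\bar p_k=P_\Omega(x_k+p_k^I)-x_k$ is accepted if
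$$m_k(0)-m_k(\bar p_k)\ge\beta_1\big(m_k(0)-m_k(p_k^C)\big),\qquad \theta_k-\theta(x_k+\bar p_k)\ge\beta_2\big(m_k(0)-m_k(\bar p_k)\big),\tag{2}$$
where $\beta_1,\beta_2\in(0,1)$.

The Cauchy step $p_k^C$ minimizes $m_k$ among the feasible multiples of $d_k=-D_k\nabla\theta_k$ in the trust region. The matrix $D_k$ is diagonal. Its $i$th entry is the distance of the $i$th variable from the bound towards which $-\nabla\theta_k$ points, or $1$ if that bound is infinite. If (2) fails, another step is computed, and in every case $\theta_{k+1}\le\theta_k$.

A *run* is an infinite sequence of iterates $x_k\ne x^*$ that converges to a solution $x^*$. With $e_k=x_k-x^*$, its *rate* and its *cost* are
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{j_0+\dots+j_{k-1}}{\ln(1/\|e_k\|)}.$$
The rate governs the number of evaluations of $\Theta$ and $J$. The cost counts products with $J$ and $J^T$.

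We restrict attention to $m\ge n$, because for $m<n$ even exact steps may converge only linearly; see [1] for the projected Levenberg-Marquardt method. For instance, let $\Theta(x)=x_1+ax_2$ with $a>0$, and $\Omega=[0,\infty)\times\mathbb R$. For $s>0$, Algorithm 2.1 maps $(0,s)$ to $(0,s/(1+a^2))$. So does `ITREBO`, if $s$ is small and $1-(1+a^2)^{-2}\ge\beta_1$. Theorem 3.3 of the report [12] therefore needs an additional hypothesis at boundary solutions: the auxiliary limit $\bar x$ in its Lemma 3.8 need not lie in $\Omega$. The results of [12] for $m\ge n$ are not affected by this example.

## 3 Convergence analysis

**Assumption 1** *The point $x^*\in\Omega$ satisfies $\Theta(x^*)=0$. The matrix $J_*=J(x^*)$ has full column rank, and $\operatorname{cond}(J_*)\le\kappa$.*

We let $R(\eta,\kappa)$ and $W(\eta,\kappa)$ be the suprema of the rate and of the cost, over all problems satisfying Assumption 1 and all runs of `PIGN` with $\eta_k\equiv\eta$. We also set
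$$\mu=\kappa^{-2},\qquad A=\frac{J_*^TJ_*}{\|J_*\|^2},\qquad A_k=\frac{J_k^TJ_k}{\|J_k\|^2},\qquad y_k=e_k+p_k^I .$$
The spectrum of $A$ lies in $[\mu,1]$, and $y_k$ is the error before the projection. Since $\Omega$ is convex and contains $x^*$, the iterates of `PIGN` satisfy
$$\|e_{k+1}\|^2\le e_{k+1}^Ty_k,\qquad \|e_{k+1}\|\le\|y_k\|.\tag{3}$$
Our upper bounds for `PIGN` use no other property of $\Omega$.

Let $\hat e_k=J_k^+\Theta_k$ and $\hat y_k=\hat e_k+p_k^I$. As $x_k\to x^*$ we have
$$A_k\to A,\qquad \hat e_k-e_k=\hat y_k-y_k=o(\|e_k\|).\tag{4}$$
Moreover $\nabla m_k(p)=J_k^TJ_k(\hat e_k+p)$. Hence, in the variable $z=\hat e_k+p$, Step 1 is CG applied to $A_kz=0$. It starts at $\hat e_k$ and ends at $\hat y_k$, and (1) reads $\|A_k\hat y_k\|\le\eta_k\|A_k\hat e_k\|$. In particular
$$\|Ay_k\|\le\eta_k\|Ae_k\|+o(\|e_k\|).\tag{5}$$

The first result shows how far one can go with (1) alone.

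**Proposition 3.1** *Let Assumption 1 hold, and replace $p_k^I$ in Algorithm 2.1 by any step satisfying (1) with $\eta_k=\eta$. Then, as $x_k\to x^*$,*
$$\|Ae_{k+1}\|\le\Big(\tfrac\eta2(\kappa^2+\kappa^{-2})+o(1)\Big)\|Ae_k\| .$$
*On some linear problem there are such steps with $e_{k+1}=\frac\eta2(\kappa^2+\kappa^{-2})e_k\neq0$ for all $k$, starting arbitrarily near $x^*$.*

*Proof.* Let $e=e_{k+1}$. By (3), $\|e\|^2\le\|A^{-1}e\|\|Ay_k\|$. The Kantorovich inequality for $A^2$ gives $\|Ae\|\|A^{-1}e\|\le\frac12(\kappa^2+\kappa^{-2})\|e\|^2$. Hence $\|Ae\|\le\frac12(\kappa^2+\kappa^{-2})\|Ay_k\|$, and (5) proves the first claim.

For the second, take $\Theta(x)=A^{1/2}x$ with $A=\operatorname{diag}(1,\mu)$, and
$$e=(1,1)^T,\qquad y=\eta\|Ae\|\,A^{-2}e/\|A^{-1}e\|.$$
Then $\|Ay\|=\eta\|Ae\|$ and $e^Ty=\frac\eta2(\kappa^2+\kappa^{-2})\|e\|^2$. Let $\Omega$ be a half-plane bounded by the line $\mathbb Re$ and not containing $y$ in its interior. It is a box in rotated coordinates. The step $y-e$ satisfies (1), and $P_\Omega(y)=(e^Ty/\|e\|^2)e$. The same holds for all positive multiples of $e$. □

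So an argument based only on (1) cannot give convergence for $\eta>2/(\kappa^2+\kappa^{-2})$. Beyond this value we must use the structure of CG.

### 3.1 Properties of the CG iterates

Let $H$ be symmetric positive definite, and let $z_0,z_1,\dots$ be the CG iterates for $Hz=0$. Put
$$g_i=Hz_i,\qquad\gamma_i=\|g_i\|^2,\qquad E_i=z_i^THz_i .$$
We use the following standard facts [8]. The $g_i$ are mutually orthogonal, and $g_0,\dots,g_{i-1}$ span the $i$th Krylov subspace $\mathcal K_i$. The iterate $z_i$ minimizes $z^THz$ over $z_0+\mathcal K_i$. For a fixed $j\ge1$ with $z_j\ne0$, we write
$$p=z_0-z_j,\qquad b_i=E_i-E_j,\qquad \sigma=\sum_{i<j}\frac{b_i}{\gamma_i},\qquad \delta=\frac{\|z_0\|^2}{\|z_j\|^2}-1 .$$
The next lemma is a form of the error identities of Hestenes and Stiefel [8, Section 6].

**Lemma 3.1** *For $0\le i\le j$ we have $g_i^Tz_0=E_i$ and $g_i^Tz_j=E_j$. Moreover*
$$\|p\|^2=\sum_{i<j}\frac{b_i^2}{\gamma_i},\qquad p^Tz_j=\sigma E_j .\tag{6}$$
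*If the spectrum of $H$ lies in $[\mu,1]$, then $b_i-b_{i+1}=E_i-E_{i+1}\ge\gamma_i$ for $i<j$, and*
$$\|z_0\|^2=\|z_j\|^2+\|p\|^2+2\sigma E_j\ \ge\ (1+2j\mu)\|z_j\|^2+\|g_0\|^2 .\tag{7}$$
*The inequality between the outer terms of (7) also holds when $z_j=0$.*

*Proof.* Since $z_0-z_i\in\mathcal K_i\perp g_i$, we get $g_i^Tz_0=E_i$. Since $z_i-z_j\in\mathcal K_j\perp g_j$, we get $g_i^Tz_j=z_i^Tg_j=E_j$. Thus $p=\sum_{i<j}b_ig_i/\gamma_i$, which gives (6).

Now let $\|H\|\le1$. Comparing $z_{i+1}$ with $z_i-g_i$ yields $E_{i+1}\le E_i-2\gamma_i+g_i^THg_i\le E_i-\gamma_i$. Hence $b_i\ge\gamma_i$ for $i<j$, so that $\sigma\ge j$ and $\|p\|^2\ge\gamma_0$. Together with $E_j\ge\mu\|z_j\|^2$, this gives (7). If $z_j=0$, the claim is just $\|z_0\|\ge\|Hz_0\|$. □

The first part of the following lemma is the key to the cost estimate. It bounds the number of steps that CG can spend while the Euclidean error hardly decreases.

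**Lemma 3.2** *Let the spectrum of $H$ lie in $[\mu,1]$.*

*i) If $\delta<1$, then $j\le5\kappa\sqrt{\delta\,(1+\ln(1/\delta))}$.*

*ii) If $j\ge4\kappa$, then $\|z_j\|\le\exp(-2j/(3\kappa))\,\|z_0\|$.*

*Proof.* i) Normalize so that $\|z_j\|=1$. Then $E_j\ge\mu$, and (7) gives
$$\|p\|^2\le\delta,\qquad\sigma\le\delta\kappa^2/2,\qquad\delta\kappa^2\ge2.$$
The last inequality settles the case $j\le2$. Let $j\ge3$ and $s=\lfloor j/3\rfloor$, so that $j\le5s$. We apply the Cauchy-Schwarz inequality to three consecutive blocks of $s$ indices.

On the first block, $\gamma_i/b_i^2\le1/b_{i+1}-1/b_i$. Hence
$$s^2\le\sum_{i<s}\frac{b_i^2}{\gamma_i}\ \sum_{i<s}\frac{\gamma_i}{b_i^2}\le\frac{\delta}{b_s}.\tag{8}$$
For the third block, Bessel's inequality and Lemma 3.1 give $1=\|z_j\|^2\ge E_j^2\sum_{i<j}1/\gamma_i$. Therefore
$$s^2\le\sum_{2s\le i<3s}\gamma_i\ \sum_{2s\le i<3s}\frac1{\gamma_i}\le b_{2s}\,\kappa^4 .\tag{9}$$
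On the second block, $\gamma_i/b_i\le1-b_{i+1}/b_i\le\ln(b_i/b_{i+1})$. With (8) and (9) we obtain
$$s^2\le\sum_{s\le i<2s}\frac{b_i}{\gamma_i}\ \sum_{s\le i<2s}\frac{\gamma_i}{b_i}\le\sigma\ln\frac{b_s}{b_{2s}}\le\frac{\delta\kappa^2}2\ln\frac{\delta\kappa^4}{s^4}.$$
For $v=s^2/(\kappa^2\delta)$ this reads $2v\le\ln(1/(\delta v^2))$. So either $v\le1$ or $2v\le\ln(1/\delta)$. In both cases $v\le1+\ln(1/\delta)$, which proves i).

ii) Let $s=\lceil j/2\rceil$, so that $s\ge2\kappa$ and $j-s\ge j/3$. Bessel's inequality gives $\|z_0\|^2\ge\sum_{i<s}E_i^2/\gamma_i$. Repeating (8) with $E_i$ in place of $b_i$, we find $E_s\le\|z_0\|^2/s^2$.

The set $z_0+\mathcal K_j$ contains $\varphi(H)z_s$ for every polynomial $\varphi$ of degree at most $j-s$ with $\varphi(0)=1$. The Chebyshev bound therefore gives
$$E_j\le4\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2(j-s)}E_s\le4\exp\Big(-\frac{4j}{3\kappa}\Big)E_s .$$
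The claim follows from $\|z_j\|^2\le\kappa^2E_j$ and $4\kappa^2\le s^2$. □

We now bring in the stopping test. Define
$$\tau=\max\{1,\eta\kappa^2\},\qquad w(\eta,\kappa)=\min\{\kappa^2,\ \kappa\tau\sqrt{1+\ln\tau}\},\tag{10}$$
and note that $w\ge\kappa$.

**Lemma 3.3** *Let the spectrum of $H$ lie in $[\mu,1]$, let $j\ge1$ and suppose that $\|g_j\|\le\eta\|g_0\|$. Then*
$$\|z_j\|\le\exp\Big(-\frac{j}{21\,w(\eta,\kappa)}\Big)\|z_0\| .$$

*Proof.* We may assume $\|z_j\|=1$. Let $\Lambda=\ln\|z_0\|=\frac12\ln(1+\delta)$. We must show that $j\le21w\Lambda$.

If $j\ge4\kappa$, this follows from Lemma 3.2 ii). If $j<4\kappa$ and $\delta\ge1$, then $\Lambda\ge\frac12\ln2$, and so $j\le12\kappa\Lambda$.

Suppose finally that $\delta<1$, so that $\Lambda\ge\frac12\delta\ln2$. By (7) we have $j\le\delta\kappa^2/2$ and
$$\delta\ge\gamma_0\ge\gamma_j/\eta^2\ge\mu^2/\eta^2\ge\tau^{-2}.$$
Lemma 3.2 i) then gives $j/\delta\le5\kappa\tau\sqrt{1+2\ln\tau}$. Hence $j\le5\sqrt2\,w\delta\le(10\sqrt2/\ln2)\,w\Lambda\le21w\Lambda$. □

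### 3.2 Problems on which the iterates follow a ray

The lower bounds rest on the fact that one active bound can force any CG computation to repeat itself forever. By (6), the number
$$\lambda=\frac{z_0^Tz_j}{\|z_0\|^2}\qquad\text{satisfies}\qquad 0<\frac1\lambda-1=\frac{\|p\|^2+\sigma E_j}{\|z_j\|^2+\sigma E_j}.\tag{11}$$
In particular $\lambda\in(0,1)$.

**Lemma 3.4** *Let $B$ be a nonsingular matrix of order $N\ge2$. Let $z_j\neq0$, $j\ge1$, be a CG iterate for $H=B^TB$, and let $\Delta_{min}>0$. There are a matrix $J$ of order $N+1$ with $\operatorname{cond}(J)=\operatorname{cond}(B)$, a box $\Omega$ with exactly one bound active at $x^*=0$, and a nonzero $x_0\in\Omega$, such that the following holds for $\Theta(x)=Jx$ and for its positive multiples.*

*As long as $j$ is the first index $i$ with $\|g_i\|\le\eta_k\|g_0\|$, both `PIGN` and `ITREBO` perform $j$ CG steps and produce $x_{k+1}=\lambda x_k$.*

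*Proof.* Normalize so that $\|z_0\|=1$, and identify $\mathbb R^N$ with $\mathbb R^N\times\{0\}\subset\mathbb R^{N+1}$. Write $z_j=\lambda z_0-\xi U_1$, where $\xi\ge0$ and $U_1\in\mathbb R^N$ is a unit vector orthogonal to $z_0$. Fix $\varepsilon>0$ with $\varepsilon^2<1-\lambda^2$, and put
$$U_2=\varepsilon z_0+\sqrt{1-\varepsilon^2}\,\chi_{N+1}.$$
Let $U$ be an orthogonal matrix whose first two columns are $U_1$ and $U_2$. For a number $\omega\in(0,\Delta_{min}]$ to be chosen, set
$$J=\operatorname{diag}(B,\|B\|)\,U,\qquad\Omega=[0,\omega]\times\mathbb R\times[-\omega,\omega]^{N-1}.$$

Consider a point $x_k=sU^Tz_0$ with $0<s<\omega$. Its first component is zero, so it lies in $\Omega$. CG commutes with scalings and with orthogonal changes of variables. It therefore stops after $j$ steps, with
$$x_k+p_k^I=sU^Tz_j=\lambda x_k-s\xi\chi_1 .$$
The projection of this point is $\lambda x_k$, which has the same form as $x_k$. This proves the claim for `PIGN`.

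For `ITREBO`, the radius is inactive because $\|J^+\Theta_k\|=s<\Delta_{min}$. The step $\bar p_k$ reduces the model by $(1-\lambda^2)\theta_k$, and the second test in (2) holds because the model is exact.

It remains to check the first test. The second component of $\nabla\theta_k$ equals $s\varepsilon\|Bz_0\|^2>0$. The second entry of $D_k$ is $1$, and the others are at most $2\omega$. Hence $d_k/\|d_k\|\to-\chi_2$ as $\omega\to0$, uniformly in $s$. No multiple of a vector $d$ reduces the model by more than $\theta_k\cos^2\angle(Jd,Jx_k)$. Since $\|J\chi_2\|^2=\varepsilon^2\|Bz_0\|^2+(1-\varepsilon^2)\|B\|^2\ge\|Bz_0\|^2$, we have
$$\cos\angle(J\chi_2,Jx_k)=\frac{\varepsilon\|Bz_0\|}{\|J\chi_2\|}\le\varepsilon .$$
So for small $\omega$ the Cauchy step reduces the model by at most $(1-\lambda^2)\theta_k$, and (2) holds for every $\beta_1\in(0,1)$. Multiplying $J$ by a positive number changes none of these steps. □

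With constant forcing terms, the run of Lemma 3.4 has rate $\lambda$ and cost $j/\ln(1/\lambda)$. We now choose $B$ and $z_0$. Let
$$f(\eta,\kappa)=\frac{1+\eta^2\kappa^2}{1+\eta^2\kappa^4}.\tag{12}$$

**Lemma 3.5** *Let $\kappa>1$, $t>0$, $B=\operatorname{diag}(1,1/\kappa)$ and $z_0=(1,t\kappa^2)^T$. Then $0<\|g_1\|<t\|g_0\|$, and for $j=1$*
$$1-\lambda=\frac{1+t^2}{1+\mu t^2}\,f(t,\kappa).$$

*Proof.* Here $g_0=(1,t)^T$ and $z_1=z_0-\alpha g_0$, with $\alpha=(1+t^2)/(1+\mu t^2)$. Hence
$$g_1=\frac{t(1-\mu)}{1+\mu t^2}\,(-t,1)^T,\qquad 1-\lambda=\alpha\frac{g_0^Tz_0}{\|z_0\|^2}=\alpha f(t,\kappa).\qquad\square$$

For the cost we need long CG computations that achieve little. It is known that the residual norms and energy errors of CG can be prescribed [8, 10]. The following version comes with a bound on the condition number. Coordinates are numbered from $0$ to $j$.

**Lemma 3.6** *Let $j\ge1$, $\gamma_0\ge\dots\ge\gamma_j>0$ and $M\ge1$. Put $E_\ell=\gamma_\ell+\dots+\gamma_{j-1}+M\gamma_j$ for $0\le\ell\le j$. Define $B$ and $z_0,\dots,z_j$ by*
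$$(Bz)_\ell=(z)_\ell-\sqrt{\gamma_{\ell+1}/\gamma_\ell}\,(z)_{\ell+1}\quad(\ell<j),\qquad(Bz)_j=\frac{(z)_j}{\sqrt M},\qquad(z_i)_\ell=\frac{\min\{E_\ell,E_i\}}{\sqrt{\gamma_\ell}} .$$
*Then the $z_i$ are CG iterates for $H=B^TB$, with $\|Hz_i\|^2=\gamma_i$ and $z_i^THz_i=E_i$. Moreover*
$$\|B\|\le2,\qquad\|B^{-1}\|^2\le\sum_{\ell\le j}\frac{E_\ell}{\gamma_\ell},\qquad\|z_j\|^2\ge M^2\gamma_j .$$

*Proof.* The component $(Bz_i)_\ell$ equals $0$ for $\ell<i$, $\sqrt{\gamma_\ell}$ for $i\le\ell<j$, and $\sqrt{M\gamma_j}$ for $\ell=j$. Hence $\|Bz_i\|^2=E_i$ and $Hz_i=\sqrt{\gamma_i}\,\chi_i$.

The matrix $H$ is tridiagonal with nonzero off-diagonal entries, so $\mathcal K_i=\operatorname{span}\{\chi_0,\dots,\chi_{i-1}\}$. Thus $z_i\in z_0+\mathcal K_i$ and $Hz_i\perp\mathcal K_i$, which characterizes the CG iterates.

Each of the two diagonals of $B$ has entries of modulus at most one, so $\|B\|\le2$. For any $z$,
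$$\sqrt{\gamma_\ell}\,(z)_\ell=\sum_{\ell\le i<j}\sqrt{\gamma_i}\,(Bz)_i+\sqrt{M\gamma_j}\,(Bz)_j .$$
Hence $(z)_\ell^2\le(E_\ell/\gamma_\ell)\|Bz\|^2$, and summing over $\ell$ bounds $\|B^{-1}\|$. Finally, $(z_j)_j=M\sqrt{\gamma_j}$. □

**Lemma 3.7** *Let $\kappa\ge8$ and $\eta\in(0,1)$. There are a matrix $B$ with $\operatorname{cond}(B)\le\kappa$ and a vector $z_0$ such that the first CG iterate $z_j$ with $\|g_j\|\le\eta\|g_0\|$ is nonzero and*
$$\frac j{\ln(1/\lambda)}\ge\frac{w(\eta,\kappa)}{2560}.$$

*Proof.* We use Lemma 3.6 and distinguish three cases.

*Case 1: $32\kappa^{-2}\le\eta\le4/\kappa$.* Set
$$M=\frac{\kappa^2}{16},\qquad T=\eta M=\frac\tau{16}\ge2,\qquad Q=\frac M{T^2}\ge1,\qquad L=2\ln T\ge1,$$
$$j=\big\lfloor\min\{Q,\sqrt{QL}\}\big\rfloor\ge1,\qquad h=\max\{1,j/L\}.$$
Then $1\le h\le j$, $hj\le Q$ and $j/h\le L$. Choose
$$\gamma_0=1,\qquad\gamma_\ell=h^{-3}\exp(-\ell/h)\quad(1\le\ell<j),\qquad\gamma_j=\eta^2 .$$
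These numbers satisfy
$$\sum_{\ell<j}\frac1{\gamma_\ell}<h^4\exp(j/h)\le Q^2T^2=\eta^{-2}.\tag{13}$$
In particular $\gamma_\ell>\eta^2$ for $\ell<j$. So the $\gamma_\ell$ decrease, and CG stops exactly at step $j$.

Here $b_\ell=\gamma_\ell+\dots+\gamma_{j-1}$. Summing geometric series, we find
$$b_\ell\le2h\gamma_\ell\quad(1\le\ell<j),\qquad b_1\le h^{-2},\qquad b_0\le2.$$
By (6) and the definition of $\sigma$,
$$\|p\|^2\le4+4h^2b_1\le8,\qquad\sigma\le2hj\le2Q .$$
Since $E_j=M\eta^2$, inequality (13) gives
$$\|B^{-1}\|^2\le\sigma+E_j\sum_{\ell\le j}\frac1{\gamma_\ell}\le2Q+2M\le4M .$$
Therefore $\operatorname{cond}(B)\le4\sqrt M=\kappa$.

Next, $\sigma E_j\le2QM\eta^2=2$ and $\|z_j\|^2\ge T^2$. By (11), $\ln(1/\lambda)\le10/T^2$, and so
$$\frac j{\ln(1/\lambda)}\ge\frac{jT^2}{10}\ge\frac1{20}\min\{M,\ T\sqrt{ML}\}.$$
For $\tau\ge32$ we have $L\ge(1+\ln\tau)/4$. Hence $T\sqrt{ML}\ge\kappa\tau\sqrt{1+\ln\tau}/128$, and the claim follows.

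*Case 2: $\eta>4/\kappa$.* Use the data of Case 1 for the forcing term $4/\kappa$. Then $Q=1$ and $j=1$, so CG stops at its first step for the larger value $\eta$ as well. We obtain $j/\ln(1/\lambda)\ge T^2/10=\kappa^2/160\ge w/160$.

*Case 3: $\eta<32\kappa^{-2}$.* Let $q=(\kappa-1)/(\kappa+1)$, and let $j$ be the least integer with $q^j\le\eta$. Choose $M=1$ and $\gamma_\ell=q^{2\ell}$. Then CG stops at step $j$. Since $\|B-I\|\le q$, we have $\operatorname{cond}(B)\le(1+q)/(1-q)=\kappa$.

From $1-q^2\ge1/\kappa$ we get $E_\ell\le\kappa\gamma_\ell$ and $\|z_0\|^2\le\kappa^3$. By (6), $z_0^Tz_j\ge\|z_j\|^2\ge q^{2j}$. Also $q^j<32\kappa^{-2}\le\kappa^{-1/3}$, because $\kappa\ge8$. It follows that $\lambda\ge q^{2j}\kappa^{-3}\ge q^{11j}$, and
$$\frac j{\ln(1/\lambda)}\ge\frac1{11\ln(1/q)}\ge\frac{\kappa-1}{22}\ge\frac\kappa{26}.$$
In this case $\tau<32$, so $w\le68\kappa$, and the claim follows again. □

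### 3.3 Worst-case rate and cost

We apply (7) to $H=A_k$, with $\operatorname{cond}(J_k)^{-2}$ in place of $\mu$, and then use (4). As $x_k\to x^*$, this gives
$$\|e_k\|^2\ge(1+2\mu)\|y_k\|^2+\|Ae_k\|^2-o(\|e_k\|^2),\tag{14}$$
uniformly in $\eta_k\in[0,1)$. By (3), it follows that $\|e_{k+1}\|\le((1+2\mu)^{-1/2}+o(1))\|e_k\|$. So `PIGN` converges from every feasible point near $x^*$, whatever the forcing terms. This much is due to the monotonicity of the Euclidean error of CG [8]. The next theorem gives the speed.

**Theorem 3.1** *Let $\kappa\ge4$ and $\kappa^{-2}\le\eta<1$. Then*
$$\Big(1-\frac1\kappa\Big)\frac{1+\eta^2\kappa^2}{1+\eta^2\kappa^4}\ \le\ 1-R(\eta,\kappa)\ \le\ \Big(1+\frac1\kappa\Big)^2\frac{1+\eta^2\kappa^2}{1+\eta^2\kappa^4}.$$
*The right inequality is realized by a linear problem in three variables with one active bound, on which `PIGN` and `ITREBO` generate the same run.*

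*Proof.* We begin with the left inequality. Here $\tau=\eta/\mu\ge1$. Define
$$V(y)=\|y\|^2+\Big(\frac1\eta-1\Big)\|Ay\|^2,\qquad c=\frac{1+\mu+(\eta-\eta^2/2)\tau^{-2}}{1+2\mu+\tau^{-2}} .$$
Since $\tau\ge1$, we have $c\ge1/2$. We show that $V$, evaluated before the projection, contracts by the factor $c^2$.

By (3) at iteration $k-1$,
$$\|e_k-cy_{k-1}\|^2\le(1-2c)\|e_k\|^2+c^2\|y_{k-1}\|^2 .$$
On the other hand, $\|A\|\le1$ and Young's inequality give
$$\|e_k-cy_{k-1}\|^2\ge\|Ae_k-cAy_{k-1}\|^2\ge(1-\eta)\|Ae_k\|^2-\Big(\frac1\eta-1\Big)c^2\|Ay_{k-1}\|^2 .$$
Combining the two, we obtain
$$c^2V(y_{k-1})\ge(2c-1)\|e_k\|^2+(1-\eta)\|Ae_k\|^2 .$$
We insert (14) and then (5), which yields
$$c^2V(y_{k-1})\ge(2c-1)(1+2\mu)\|y_k\|^2+\frac{2c-\eta}{\eta^2}\|Ay_k\|^2-o(\|e_k\|^2).$$
Now
$$\frac{2c-\eta}{\eta^2}=\Big(\frac1\eta-1\Big)+\frac{2c-1+(1-\eta)^2}{\eta^2},$$
and the last fraction is nonnegative. In the corresponding term we use $\|Ay_k\|\ge\mu\|y_k\|$. The coefficient of $\|y_k\|^2$ then becomes
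$$(2c-1)(1+2\mu)+(2c-2\eta+\eta^2)\tau^{-2},$$
which equals $1$ by the choice of $c$. Thus $V(y_k)\le c^2V(y_{k-1})+o(\|e_k\|^2)$. Since $\|e_k\|^2\le V(y_{k-1})$, every run has rate at most $c$.

Finally, $\eta\le(1+\eta^2\kappa^2)/(2\kappa)$. For $\kappa\ge4$ we therefore get
$$1-c=\frac{1+\eta^2\kappa^2-\eta+\eta^2/2}{1+(1+2\mu)\tau^2}\ge\frac{1-1/(2\kappa)}{1+2\mu}\,f(\eta,\kappa)\ge\Big(1-\frac1\kappa\Big)f(\eta,\kappa).$$

For the right inequality, apply Lemmas 3.4 and 3.5 with $t=\min\{\eta,\kappa^{-1/2}\}$. The first CG iterate satisfies (1), and the resulting run has $1-\lambda\le(1+1/\kappa)f(t,\kappa)$. If $t=\eta$ we are done. Otherwise
$$f(t,\kappa)=\frac{1+\kappa}{1+\kappa^3}\le\Big(1+\frac1\kappa\Big)\kappa^{-2}\le\Big(1+\frac1\kappa\Big)f(\eta,\kappa).\qquad\square$$

For `PIGN` the slow behaviour does not require a special starting point. In Lemma 3.4 the extra variable and the inactive bounds served only to pass the tests (2). If they are dropped, the example of Lemma 3.5 lives on a half-plane. The stopping test holds strictly and $\xi>0$, so all feasible points in a neighbourhood of $x_0$ are mapped onto the slow ray in one iteration.

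**Theorem 3.2** *Let $\kappa\ge8$ and $\eta\in(0,1)$, and let $\tau=\max\{1,\eta\kappa^2\}$. Then*
$$\frac1{2560}\ \le\ \frac{W(\eta,\kappa)}{\min\{\kappa^2,\ \kappa\tau\sqrt{1+\ln\tau}\}}\ \le\ 21 .$$
*The left inequality is realized by a square linear problem with one active bound, on which `PIGN` and `ITREBO` generate the same run.*

*Proof.* The left inequality follows from Lemmas 3.4 and 3.7.

For the right one, consider a run and let $\kappa'>\kappa$. Then $\operatorname{cond}(J_k)\le\kappa'$ for large $k$. With $w'=w(\eta,\kappa')$, Lemma 3.3, (3) and (4) give
$$\|e_{k+1}\|\le\Big(\exp\big(-j_k/(21w')\big)+o(1)\Big)\|e_k\| .$$
Since $1\le j_k\le n$, this implies
$$j_k\le(21w'+o(1))\ln\frac{\|e_k\|}{\|e_{k+1}\|}.$$
Summing over $k$ shows that the cost is at most $21w'$. We conclude by letting $\kappa'$ decrease to $\kappa$. □

We have not tried to optimize the two absolute constants.

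### 3.4 Choice of the forcing terms

Adaptive rules that tighten the tolerance in response to progress may never get started. The second rule of Eisenstat and Walker [6] is
$$\eta_k=\gamma\Big(\frac{\|F_k\|}{\|F_{k-1}\|}\Big)^{\alpha},\qquad\gamma\in(0,1],\quad\alpha\in(1,2].\tag{15}$$
For unconstrained regular equations $F(x)=0$ it gives local superlinear convergence. Here $F$ may be either $\Theta$ or $\nabla\theta$.

**Corollary 3.1** *For every $\kappa\ge4$ there are a linear problem in three variables satisfying Assumption 1, and a starting point with $\|\Theta_0\|=1$, such that the following holds for both `PIGN` and `ITREBO`.*

*i) With the rule (15), $\eta_0\ge1/\kappa$ and $\gamma\ge2/\kappa$, the convergence is linear with rate at least $1-2\kappa^{-2}$.*

*ii) With $\eta_k=\min\{\eta_{max},\|\Theta_k\|\}$ and $1/\kappa\le\eta_{max}<1$, at least $\frac13\kappa^2\ln\kappa$ iterations are needed to obtain $\|\Theta_k\|<1/\kappa$.*

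*Proof.* Apply Lemmas 3.4 and 3.5 with $t=1/\kappa$, and scale $J$ so that $\|\Theta_0\|=1$. As long as $\eta_k\ge1/\kappa$, we have $x_{k+1}=\lambda x_k$, where
$$\lambda=1-\frac{2\mu}{1+\mu^2}\ge1-2\mu\ge\frac78 .$$
In case i), induction gives $\eta_k=\gamma\lambda^\alpha\ge\gamma/2\ge1/\kappa$ for all $k\ge1$. In case ii), $\|\Theta_k\|=\lambda^k$ until this number falls below $1/\kappa$, and $\ln(1/\lambda)\le(1-\lambda)/\lambda\le3\mu$. □

The rule in ii) is of the kind for which [12, Theorem 3.2] proves quadratic convergence. The corollary shows how late that phase may begin.

In these examples the projection enlarges the gradient, and (1) is then satisfied by a CG computation that does little more than undo the projection. This suggests that the tolerance should not be allowed to grow back. Given $\eta\in(0,1)$, set $t_{-1}=\infty$ and
$$t_k=\eta\min\{\|\nabla\theta_k\|,\ t_{k-1}\},\qquad\eta_k=t_k/\|\nabla\theta_k\| .\tag{16}$$
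Geometrically decreasing tolerances are a standard device. The particular form (16) gives exactly $\eta_k=\eta$ when `PIGN` is applied to a linear problem, as long as the projection has not acted. In the next theorem, the rate in case a) is that of [5].

**Theorem 3.3** *Let Assumption 1 hold and let $\eta\in(0,1)$. Suppose that either*

*a) $x^*$ is interior to $\Omega$ and $\eta_k\equiv\eta$, or*

*b) the forcing terms are given by (16).*

*Then every run of `PIGN` converging to $x^*$ has rate at most $\eta$ and cost at most*
$$\Big(\frac32+\frac4{\ln(1/\eta)}\Big)\kappa .$$
*In case b), every run of `ITREBO` converging to $x^*$ also has rate at most $\eta$.*

*Proof.* In case a) we have $e_{k+1}=y_k$ for large $k$, and (5) gives the rate.

In case b) we have $t_k\le\eta^kt_0$ and $\|J_k^TJ_k\hat y_k\|\le t_k$. By (3) and (4) there is a constant $C$ such that
$$\|e_{k+1}\|\le Ct_k+o(\|e_k\|).\tag{17}$$
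This implies $\|e_k\|=O(\eta^k)$.

To bound the cost in both cases, let $\kappa'>\kappa$. For large $k$ we have $\operatorname{cond}(J_k)\le\kappa'$, and $\|e_{k+1}\|\le\|e_k\|$ by (14). Applying Lemma 3.2 ii) to the iterations with $j_k\ge4\kappa'$, as in the proof of Theorem 3.2, we find that
$$j_k\le4\kappa'+\Big(\frac32+o(1)\Big)\kappa'\ln\frac{\|e_k\|}{\|e_{k+1}\|}$$
for all large $k$. The bound on the rate gives $\limsup_k k/\ln(1/\|e_k\|)\le1/\ln(1/\eta)$. Summing over $k$ and letting $\kappa'$ decrease to $\kappa$ proves the bound on the cost.

It remains to prove (17) for `ITREBO`. Fix $\bar\eta>0$ such that $\kappa^6\bar\eta^2<1-\max\{\beta_1,\beta_2\}$. For large $k$ the initial radius is inactive.

Suppose that $\eta_k\le\bar\eta$. By (5),
$$\|e_k+\bar p_k\|\le\|y_k\|\le(\kappa^2\bar\eta+o(1))\|e_k\| .$$
Hence $m_k(\bar p_k)$ and $\theta(x_k+\bar p_k)$ are both at most $(\kappa^6\bar\eta^2+o(1))\theta_k$. No step reduces the model by more than $m_k(0)=\theta_k$, so both tests in (2) hold for large $k$. The iteration is then that of `PIGN`, and (17) follows.

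Suppose instead that $\eta_k>\bar\eta$. Then $\|\nabla\theta_k\|<t_k/\bar\eta$. Near $x^*$ the quantities $\|x-x^*\|$, $\|\Theta(x)\|$ and $\|\nabla\theta(x)\|$ are bounded by constant multiples of one another. Since $\theta_{k+1}\le\theta_k$, we obtain $\|e_{k+1}\|\le Ct_k$ for a possibly larger $C$, and (17) holds again. □

## References

[1] R. Behling, A. Fischer, M. Herrich, A. Iusem, Y. Ye, A Levenberg-Marquardt method with approximate projections, Comput. Optim. Appl., 59 (2014), pp. 5-26.

[2] S. Bellavia, B. Morini, Subspace trust-region methods for large bound-constrained nonlinear equations, SIAM J. Numer. Anal., 44 (2006), pp. 1535-1555.

[3] D.P. Bertsekas, Projected Newton methods for optimization problems with simple constraints, SIAM J. Control Optim., 20 (1982), pp. 221-246.

[4] D. Calvetti, G. Landi, L. Reichel, F. Sgallari, Non-negativity and iterative methods for ill-posed problems, Inverse Problems, 20 (2004), pp. 1747-1758.

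[5] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal., 19 (1982), pp. 400-408.

[6] S.C. Eisenstat, H.F. Walker, Choosing the forcing terms in an inexact Newton method, SIAM J. Sci. Comput., 17 (1996), pp. 16-32.

[7] M.L.N. Gonçalves, F.R. Oliveira, An inexact Newton-like conditional gradient method for constrained nonlinear systems, arXiv:1705.07684.

[8] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Natl. Bur. Stand., 49 (1952), pp. 409-436.

[9] K. Kan, S. Wu Fung, L. Ruthotto, PNKH-B: a projected Newton-Krylov method for large-scale bound-constrained optimization, arXiv:2005.13639.

[10] G. Meurant, On prescribing the convergence behavior of the conjugate gradient algorithm, Numer. Algorithms, 84 (2020), pp. 1353-1380.

[11] B. Morini, Convergence behaviour of inexact Newton methods, Math. Comp., 68 (1999), pp. 1605-1613.

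[12] M. Porcelli, On the convergence of an inexact Gauss-Newton trust-region method for nonlinear least-squares problems with simple bounds, Report naXys-01-2011, University of Namur, 2011.

[13] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal., 20 (1983), pp. 626-637.

[14] Y. Xie, S.J. Wright, Complexity of a projected Newton-CG method for optimization with bounds, arXiv:2103.15989.
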